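# Straight Sides, Curved Tails: Worst-Case Reversal Exponents 2 and 5/2 for Parking at Positive Clearance

Claude

*Autonomous unpublished manuscript*

## Abstract

Working a car sideways into a tight gap is the standard hard manoeuvre. With $\varepsilon$ to spare, it takes on the order of $\varepsilon^{-2}$ switches between forward and reverse. We ask whether any arrangement of obstacles is harder. Fix a car and a clearance $D>0$. Consider every task whose **eventual access**, the clearance attainable with unlimited corrections, is at least $D$. The obstacles may be any closed set that leaves a finite free area $S$. We count the **reversals** needed to keep the clearance above $D-\varepsilon$.

If the footprint is a convex polygon, $O(S\varepsilon^{-2})$ reversals always suffice. For a rectangle, sideways parking is therefore the worst case up to a constant factor. For an arbitrary compact footprint, $O(S\varepsilon^{-5/2})$ reversals suffice. The exponent $5/2$ is attained by convex footprints that have one circular side and lie arbitrarily close to a given rectangle. The scene attaining it depends on $\varepsilon$, and one fixed scene with infinitely many posts attains it up to a squared logarithm. The constants in the upper bounds depend on the car and on $D$, but not on the number or shape of the obstacles.

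**Keywords:** parking; reversals; clearance; nonholonomic constraints; configuration space; semiconcavity

---

## 1. Introduction

A driver who wants a little more room around the car usually pays for it with another correction. Shavit (2026) described this exchange by a ladder of clearances. The rung $A_K$ is the best clearance that can be kept throughout a task with at most $K$ reversals, and the ceiling $A_\infty$ is the best with no limit.

That paper shows that the ladder converges to its ceiling in every scene. The argument uses compactness and supplies no rate. Rates are known in particular scenes. Turning around in a corridor with spare width $\varepsilon$ takes $\Theta(\varepsilon^{-1/2})$ reversals (Shavit, 2026, Appendix E), and sideways parking takes $\Omega(\varepsilon^{-2})$ (Laumond, Sekhavat, & Lamiraux, 1998). Both scenes consist of a few straight walls, which leaves a simple question:

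> If a lot of given area may be filled with any obstacles at all, how many reversals can the last $\varepsilon$ of clearance cost?

We answer it when the ceiling is a fixed positive clearance. The answer depends on the outline of the car.

First, the cost is $O(\varepsilon^{-5/2})$ per unit of free area for every footprint. The ladder thus converges uniformly over all scenes of bounded area. Second, the cost is $O(\varepsilon^{-2})$ per unit area for every convex polygon. No number of posts can make a rectangular car's task harder, in order of magnitude, than sideways parking. Third, an arbitrarily slight change to a rectangle's bumpers raises the worst-case exponent to $5/2$.

One mechanism explains all three results. Reversals accumulate where the car is **jammed**, meaning that no small displacement appreciably improves its clearance. At resolution $\sqrt\varepsilon$, the jammed configurations are never more numerous than the points of a surface. For a convex polygon they are no more numerous than the points of a curve. A route can be forced to cross a surface about $\varepsilon^{-1/2}$ times, paying $\varepsilon^{-2}$ for each crossing. A curve leaves no room for such winding.

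---

## 2. From one route to every scene

### 2.1 The cost of following a given route is established

Laumond, Jacobs, Taïx, and Murray (1994) plan a route that ignores steering and then replace it by short drivable pieces. Their cost grows with the length of the route and as its clearance shrinks. Mirtich and Canny (1992) lower that cost by following a skeleton of maximal clearance.

Jean (2001) estimates the cost of following a prescribed curve inside a narrow tube. Romero-Meléndez, Gauthier, and Monroy-Pérez (2004) obtain exact constants for that problem, and Motta and Prandi (2025) extend them to systems with drift. Barraquand and Latombe (1993) search for the fewest reversals in a given scene.

### 2.2 The missing quantity is the length of the route

The estimates above start from a route that is already given. When the scene varies, the route may lengthen as $\varepsilon$ decreases. A direct count allows $O(S\varepsilon^{-3})$ cells of size $\varepsilon$ in configuration space, at $O(\varepsilon^{-1})$ reversals each, and gives $O(S\varepsilon^{-4})$. We know of no better earlier bound that is uniform over obstacle sets. Nor do we know an earlier example exceeding order $\varepsilon^{-2}$ for a rigid car in bounded area at a fixed positive clearance.

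Two classical tools are used below. We move the route onto a skeleton with the proximal map of Moreau (1965), applied to a semiconcave function as in Lasry and Lions (1986). We count configurations by packing their normal cones, an idea familiar from Federer (1959) and from Alberti, Ambrosio, and Cannarsa (1992).

---

## 3. Worst-case laws for resource-bounded access

### 3.1 Task definition

Identify the plane with $\mathbb C$ and fix a unit of length. A configuration $q=(x,\theta)$ records the rear-axle midpoint and the heading. Configuration space $\mathbb R^2\times(\mathbb R/2\pi\mathbb Z)$ carries its flat metric. The **footprint** is a nonempty compact set $B$, and the car occupies $B(q)=x+e^{i\theta}B$.

A trajectory is a Lipschitz path on which the axle moves along the heading at a signed speed $v$ and turns no more tightly than a radius $R>0$:

$$
\dot x=ve^{i\theta},\qquad |\dot\theta|\le |v|/R. \tag{1}
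$$

A **manoeuvre** is a stretch on which $v$ does not change sign, and a reversal is a change of sign.

A scene is a closed obstacle set $\mathcal O$ whose complement has finite area $S$. The clearance is $c(q)=\operatorname{dist}(B(q),\mathcal O)$. A task $T$ consists of a scene, a start set and a goal set.

Following Shavit (2026), $A_K(T)$ is the supremum of $\min c$ over trajectories from start to goal with at most $K$ reversals. Put $A_\infty=\sup_KA_K$, and let $K^*(T;d)$ be the least $K$ with $A_K(T)>d$. Prescribing the first and last gear adds at most four reversals, through a short out-and-back movement at each end, so we leave those gears free.

### 3.2 Two upper bounds

Fix $D>0$. The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on the car and on $D$.

**Theorem 1 (every footprint).** Every task with $A_\infty(T)\ge D$ and free area $S$ satisfies

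$$
\boxed{K^*(T;D-\varepsilon)\le C\,S\,\varepsilon^{-5/2}}\qquad(0<\varepsilon\le D/2). \tag{2}
$$

**Theorem 2 (convex polygons).** If $B$ is a convex polygon with nonempty interior, the same hypotheses give

$$
\boxed{K^*(T;D-\varepsilon)\le C\,S\,\varepsilon^{-2}.} \tag{3}
$$

For a rectangle aligned with the heading, this order is attained for all sufficiently large $S$ and small $\varepsilon$.

Choosing $\varepsilon$ so that the right side equals $K$ turns each count into a rate for the ladder.

**Corollary 1 (a uniform finite-manoeuvre penalty).** If $A_\infty(T)=D$ and $K\ge CS$, then

$$
A_\infty(T)-A_K(T)\le
\begin{cases}
C\,(S/K)^{1/2}&\text{for a convex polygon},\\
C\,(S/K)^{2/5}&\text{for any footprint}.
\end{cases} \tag{4}
$$

When forward-in and reverse-in parking share the ceiling $D$, Eq. (4) also bounds the difference between their margins. That difference need not decrease monotonically as a matter of definition (Shavit, 2026, §4.10), but it stays inside this envelope in every scene.

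### 3.3 A nearly rectangular car attains the larger exponent

Start from a rectangle of length $\ell$ and width $w$, with the rear axle a distance $L_f\in(0,\ell]$ behind the nose. Taper both bumpers slightly, and round the tip of the tail by an arc centred on the nose. With the nose at $0$ and the car pointing along the positive real axis, the footprint is

$$
B_\beta=\operatorname{conv}\Bigl(\bigl\{0,\ -p\pm\tfrac{iw}2,\ -\ell+p\pm\tfrac{iw}2\bigr\}\cup\bigl\{-\ell e^{is}:|s|\le\beta\bigr\}\Bigr),
\qquad p=\tfrac w2\tan2\beta. \tag{5}
$$

It is convex, and its Hausdorff distance from the rectangle tends to zero with $\beta$.

**Theorem 3 (one curved side gives exponent $5/2$).** Fix $\ell,w,L_f,R,D$ and a sufficiently small $\beta>0$. For the footprint $B_\beta$ there are constants $C,S_0,\varepsilon_0>0$ with the following properties.

(a) For each $\varepsilon\in(0,\varepsilon_0)$, some task with free area at most $S_0$ has $A_\infty(T)=D$ and

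$$
\boxed{K^*(T;D-\varepsilon)\ge C^{-1}\varepsilon^{-5/2}.} \tag{6}
$$

(b) One task with free area at most $S_0$ and infinitely many posts has $A_\infty(T)=D$ and, for all $\varepsilon\in(0,\varepsilon_0)$,

$$
K^*(T;D-\varepsilon)\ge C^{-1}\varepsilon^{-5/2}/\log^2(1/\varepsilon). \tag{7}
$$

---

## 4. Reversals are spent where the car is jammed

Throughout this section, $A_\infty(T)\ge D$, $d=D-\varepsilon\in[D/2,D)$ and $\rho=\max_{b\in B}|b|$. The clearance is Lipschitz with constant $\sqrt{1+\rho^2}$.

Wherever $c>0$, any chosen body point lies in the free region. Hence

$$
\operatorname{vol}\{c>0\}\le2\pi S. \tag{8}
$$

Packing small disjoint balls now shows that $O(S)$ balls of any fixed radius cover $\{c\ge d\}$. Also $S\ge\pi d^2$, so $1=O(S)$.

### 4.1 The cost of a straight segment

The first estimate is standard (Laumond et al., 1994). We include its short proof.

**Lemma 1 (following a segment).** Suppose $c\ge d+a$ along a configuration-space segment of length $l$, where $0<a\le D+1$. Then its ends are joined by a trajectory with clearance above $d$ and $O(1+l/a^2)$ manoeuvres.

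*Proof.* Take two configurations a small distance $h$ apart. An arc of length $O(h)$ matches their headings, and a straight run of length $O(h)$ leaves only a sideways error $O(h)$.

Four full-lock arcs of length $s$, driven forward-left, forward-right, reverse-left and reverse-right, produce a pure sideways shift of $4R(1-\cos(s/R))$ (Shavit, 2026, Eqs. 78–79). This sequence or its mirror image removes the error with $s=O(\sqrt h)$.

The connection uses at most four manoeuvres and loses $O(\sqrt h)$ of clearance. Cut the segment into steps no longer than a small constant times $a^2$. $\square$

Approximating a continuous path by segments recovers the known fact that $A_\infty$ can be computed over continuous paths, without regard to steering.

### 4.2 Squared clearance is semiconcave

Put $f(q)=\min\{c(q),D+1\}^2$, regarded as a periodic function on $\mathbb R^3$.

When $0<c(q)<D+1$, a **contact** is a pair $(b,n)$ with $b\in B$, $|n|=1$ and $x+e^{i\theta}(b-c(q)n)\in\mathcal O$. Thus $n$ points from a nearest obstacle toward the body. The contact's **wrench** records that unit force and its torque:

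$$
\omega=(e^{i\theta}n,\ b\wedge n)\in\mathbb R^3,\qquad |\omega|\ge1.
$$

**Lemma 2 (contacts control the clearance).** Let $H=1+\rho^2+(D+1)\rho$. Then $f-H|\cdot|^2$ is concave. Consequently every supergradient $\xi\in\partial f(q)$ satisfies

$$
f(q+h)\le f(q)+\xi\cdot h+H|h|^2\qquad(h\in\mathbb R^3). \tag{9}
$$

If $0<c(q)<D+1$, then $\partial f(q)$ is $2c(q)$ times the convex hull of the contact wrenches.

*Proof.* A change $h=(h_x,h_\theta)$ moves the body point $b$ by at most $\sqrt{1+\rho^2}\,|h|$. That movement differs from its linear part by at most $\rho h_\theta^2/2$. If $c(q)<D+1$, expanding the squared distance of a nearest pair therefore gives Eq. (9) for some $\xi$. If $c(q)\ge D+1$, it holds with $\xi=0$. So $f-H|\cdot|^2$ has an affine upper support at every point and is concave.

For the last statement we use Danskin's theorem. The superdifferential of a minimum over a compact, continuously parametrized family of $C^1$ functions is the convex hull of the gradients of the minimizing functions (Cannarsa & Sinestrari, 2004, §3.4). Here those gradients are the vectors $2c(q)\omega$. $\square$

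### 4.3 Moving a route onto the jammed set

Write $\sigma=f-d^2$ for the slack. A configuration is **jammed at scale $\delta$** if its slack is at most $\delta^2$ and it has a supergradient of size $O(\delta)$, so that its contact forces nearly balance:

$$
Z_\delta=\bigl\{q:\ 0\le\sigma(q)\le\delta^2,\ \ |\xi|^2\le8H\delta^2\text{ for some }\xi\in\partial f(q)\bigr\}. \tag{10}
$$

Let $N(\delta)$ be the least number of balls of radius $\delta$ that cover $Z_\delta$.

**Proposition 1 (reversals are bounded by jam counts).** With the sum taken over powers of two between $\sqrt{d\varepsilon}$ and $2(D+1)$,

$$
\boxed{K^*(T;d)\le C\Bigl(\varepsilon^{-2}+\sum_\delta N(\delta)\,\delta^{-3}\Bigr).} \tag{11}
$$

*Proof.* Choose a path from start to goal with clearance above $d+\varepsilon/2$. Along it, $\sigma\ge d\varepsilon$.

*Step 1: move the path.* Let $P(q)$ maximize $q'\mapsto f(q')-2H|q'-q|^2$. This function is strictly concave and $f$ is bounded. The maximizer therefore exists, is unique, depends continuously on $q$ and respects the period in $\theta$.

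At the maximizer, $\xi=4H(P(q)-q)$ is a supergradient of $f$, and $f(P(q))\ge f(q)+2H|P(q)-q|^2$. The image $\Gamma$ of the path under $P$ is thus compact and connected, and each of its points satisfies

$$
\sigma\ge d\varepsilon,\qquad |\xi|^2\le8H\sigma\quad\text{for some }\xi\in\partial f. \tag{12}
$$

The segment from $q$ to $P(q)$ has bounded length. On it $f\ge f(q)$, because the maximized function is concave. By Lemma 1, joining the start and the goal to their images costs $O(\varepsilon^{-2})$ manoeuvres.

*Step 2: cut the image into pieces.* The closed sets $\Gamma_\delta=\Gamma\cap\{\delta^2/4\le\sigma\le\delta^2\}$ cover $\Gamma$ as $\delta$ runs over the stated range. Eq. (12) gives $\Gamma_\delta\subset Z_\delta$. Hence $\Gamma_\delta$ is a union of $O(N(\delta))$ closed pieces of diameter at most $\delta/\sqrt{2H}$.

On a segment of length $l$, semiconcavity lets $f$ fall at most $Hl^2/4$ below its smaller end value. The segment between two points of one piece therefore has $\sigma\ge\delta^2/8$, and so $c\ge d+\delta^2/C$. Lemma 1 follows it in $O(\delta^{-3})$ manoeuvres.

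*Step 3: use each piece once.* Finitely many closed pieces cover the connected set $\Gamma$. Its two marked ends are therefore linked by a chain of distinct pieces in which consecutive pieces meet. Cross each piece by one segment and add the costs. $\square$

### 4.4 Counting jammed configurations

**Lemma 3 (one contact leaves a surface, two independent contacts a curve).** For $0<\delta\le2(D+1)$,

$$
N(\delta)\le CS\delta^{-2}.
$$

For small $\delta$ and any $\eta>0$, the points of $Z_\delta$ that have two contact wrenches with $|\omega\times\omega'|\ge\eta$ can be covered by $CS/(\eta\delta)$ balls of radius $\delta$.

*Proof.* The idea is to attach to each jammed configuration a fan pointing toward the obstacles, and to show that different fans stay apart. Scales above a fixed $\delta_0$ are handled by the remark after Eq. (8), so assume $\delta\le\delta_0<1$.

Define

$$
\operatorname{Fan}(q)=\{q-t\xi:\ 0\le t\le t_0,\ \xi\in\partial f(q)\},\qquad t_0\le\frac1{4(1+H)}.
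$$

Take $t_0$ and $\delta_0$ so small that the $\delta_0$-neighbourhood of the fan of any $q\in Z_\delta$ lies in $\{c>0\}$ and has diameter below $\pi$.

Let $q$ and $q'=q+h$ be lifts of points of $Z_\delta$, with $|h|\ge\delta$, and let $\xi,\xi'$ be supergradients there. The two values of $f$ differ by at most $\delta^2\le|h|^2$. Eq. (9) then shows that $\xi\cdot h$ and $-\xi'\cdot h$ are both at least $-(1+H)|h|^2$. Therefore

$$
\bigl((q'-t'\xi')-(q-t\xi)\bigr)\cdot h\ \ge\ |h|^2/2\qquad(0\le t,t'\le t_0).
$$

The two fans are at least $\delta/2$ apart. The fans of a $\delta$-separated set thus have disjoint open $\delta/4$-neighbourhoods, of total volume at most $2\pi S$.

Every fan contains a segment of length $2dt_0$, so its neighbourhood has volume at least $\delta^2/C$. If $|\omega\times\omega'|\ge\eta$, the fan contains a triangle of area at least $2d^2t_0^2\eta$, and the volume is at least $\eta\delta/C$. Maximal $\delta$-separated sets give the two covers. $\square$

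The only jams not reduced to a curve are those in which all contact forces act along nearly one line. For a convex polygon these are rare as well.

**Lemma 4 (a convex polygon jams only along curves).** If $B$ is a convex polygon with nonempty interior, then $N(\delta)\le CS\delta^{-1}$ for $0<\delta\le2(D+1)$.

Appendix A gives the proof.

### 4.5 Proofs of Theorems 1 and 2

Insert Lemma 3 into Eq. (11). The sum is at most $CS\sum\delta^{-5}=O(S\varepsilon^{-5/2})$, which proves Theorem 1. Lemma 4 gives $CS\sum\delta^{-4}=O(S\varepsilon^{-2})$, which proves Eq. (3).

Sharpness for the rectangle is the classical sideways park. Place the car crosswise, at heading $0$, in a straight lane of width $\ell+2D$ whose end walls are at least $D$ beyond the two parked positions. Ask it to shift sideways by $Y\ge1$. Then $A_\infty=D$, and the lane can have area comparable to $Y$.

Clearance above $D-\varepsilon$ requires $\ell|\cos\theta|+w|\sin\theta|<\ell+2\varepsilon$. By continuity, $\theta=O(\varepsilon)$, and the axle's position across the lane varies by $O(\varepsilon)$. Each manoeuvre has length $O(\varepsilon)$ and gains $O(\varepsilon^2)$ sideways. At least $Y/(C\varepsilon^2)$ manoeuvres are needed. $\square$

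---

## 5. A curved tail admits a labyrinth

### 5.1 The lane

The footprint $B_\beta$ has the same length $\ell$ over a whole interval of directions. In a lane of matching width it can both slide and swing while staying jammed. We curve the lane so that a front corner stops the swing exactly where the tail arc ends. Constants in this section and in Appendix B may depend on $\beta$.

The front corners of $B_\beta$ are $\lambda e^{\pm i(\pi/2+2\beta)}$, where $\lambda=w/(2\cos2\beta)$. Put

$$
\Lambda=\frac{\lambda}{2\sin\beta},\qquad r_+=\Lambda+D,\qquad r_-=\Lambda-\ell-D.
$$

Since $\Lambda\to\infty$ as $\beta\to0$, we may assume $\Lambda\cos2\beta>2(\ell+D)$ and $L_f\tan2\beta<R/2$.

The initial obstacles are the outer wall $\{|z|\ge r_+\}$, the inner circle $\{|z|=r_-\}$ and the ray $(-\infty,0]$. The ray closes one way round the lane. The free area is at most $S_0=\pi r_+^2$.

Describe the car by its nose position $re^{i\varphi}$ and its **skew** $\psi=\theta-\varphi$. The farther front corner has squared radius

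$$
r^2+\lambda^2-2r\lambda\sin(2\beta-|\psi|). \tag{13}
$$

This increases with $r$ and with $|\psi|$ in the range used below. It equals $\Lambda^2$ at $r=\Lambda$, $|\psi|=\beta$.

The start is $(r,\varphi,\psi)=(\Lambda,0,0)$ and the goal is $(\Lambda,\varphi_0,0)$. Choose $\varphi_0\in(0,1)$ so small that the following holds in the sector $0\le\varphi\le\varphi_0$. Seen from any point with radius within $D/4$ of $\Lambda$, every point with radius within $D/4$ of $r_+$ lies within angle $\beta$ of the outward radial direction.

### 5.2 The gates

Define

$$
\alpha_+=\frac{\Lambda r_+}{2D},\quad
\alpha_-=\frac{(\Lambda-\ell)r_-}{2D},\quad
k_0=\frac{r_+r_-}{2(\ell+2D)},\quad
k_1=\frac{\alpha_+\alpha_-}{\alpha_++\alpha_-}. \tag{14}
$$

Direct substitution gives

$$
\frac1{k_0}-\frac1{k_1}=\frac{2\ell}{\Lambda(\Lambda-\ell)}>0.
$$

Fix $k\in(k_0,k_1)$, and fix $M\ge2$ with $r_-(M-1)^2\ge3k$.

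A **gate** of size $\delta$ and sign $\pm$ at angle $\varphi_j$ changes the scene in three ways:

1. The open **window** $|\varphi-\varphi_j|<M\delta$ is removed from the inner circle.
2. An inner post is added at $r_-e^{i(\varphi_j\pm\delta)}$.
3. An outer post is added at $(r_+-k\delta^2)e^{i\varphi_j}$.

The condition $k>k_0$ makes the gate too narrow for the tail arc. The condition $k<k_1$ lets the corner at one end of that arc through.

A **block** is a finite row of gates of one size, with abutting windows and alternating signs. We use scenes with one block, or with a sequence of consecutive blocks whose sizes tend to zero. All windows are disjoint and lie in $(0,\varphi_0)$, and all sizes are below a small constant. Any accumulation point of posts lies on a wall, so the obstacle set is closed.

**Lemma 5 (the gates cost no eventual access).** Every such task has $A_\infty=D$.

**Lemma 6 (each pair of gates forces a full swing).** If the scene contains a block of $n$ gates of size $\delta$, and $0<\varepsilon\le\mu\delta^2$ with $\mu=(k-k_0)/3$, then

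$$
K^*(T;D-\varepsilon)\ge(n-1)\,\delta^{-4}/C.
$$

Appendix B proves both lemmas.

*Proof of Theorem 3.* For (a), take $\delta=\sqrt{\varepsilon/\mu}$ and one block of $\lfloor\varphi_0/(2M\delta)\rfloor$ gates. Lemma 6 gives at least $\delta^{-5}/C$ reversals.

For (b), fix a large $j_0$. For each $j\ge j_0$, fill an arc of angle $\varphi_0/j^2$ with a block of size $2^{-j}$, placing the arcs consecutively. That block has at least $2^j/(Cj^2)$ gates. Given a small $\varepsilon$, choose $j$ with $\mu4^{-j-1}<\varepsilon\le\mu4^{-j}$. Lemma 6 gives at least $2^{5j}/(Cj^2)$ reversals, which is Eq. (7).

In both cases Lemma 5 gives $A_\infty=D$. $\square$

Point posts and circular walls are not essential in (a). Enlarging the obstacles to a polygonal set within distance $\varepsilon/2$ keeps $A_\infty\ge D-\varepsilon/2$ and cannot lower the count.

---

## 6. Established results and this paper's claims

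| Component | Status |
|---|---|
| The ladder $A_K$, its inverse $K^*$, and convergence in each scene | Shavit (2026) |
| The cost of following a given route, and the $\varepsilon^{-2}$ sideways park | Established planning results |
| Semiconcavity, proximal maps and packing of normal cones | Established tools |
| $O(S\varepsilon^{-5/2})$ for every footprint and scene, at fixed $D>0$ | Theorem 1 |
| $O(S\varepsilon^{-2})$ for every convex polygon and scene, at fixed $D>0$ | Theorem 2 |
| Exponent $5/2$ for a fixed, nearly rectangular convex footprint | Theorem 3 |

These are order bounds. They supply no practical reversal count for a particular bay, and they make no claim about how drivers behave.

---

## 7. Discussion and future analytic work

Changing a footprint by a small Hausdorff distance changes every clearance by at most that distance. Theorems 2 and 3 show that the worst-case exponent has no such stability.

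Curvature of the outline is not enough to raise the exponent. Replacing a convex polygon by its neighbourhood of a fixed radius lowers every positive clearance by that radius, so Theorem 2 also covers polygons with uniformly rounded corners. The labyrinth uses a more special property, a length that stays constant as the car swings.

Three questions remain open here. The constants deteriorate as $D\to0$, so the worst case for a sharp-cornered rectangle with $D$ comparable to $\varepsilon$ is not determined. Nonconvex polygons are covered only by Theorem 1. We also do not know whether any footprint has a worst-case exponent strictly between $2$ and $5/2$.

---

# Appendix A. Jams of a convex polygon

This appendix proves Lemma 4. As before, we may assume that $\delta$ is small.

### A.1 Reduction to finitely many double normals

Work in the body frame. Let $\mathcal N$ be the compact set of pairs $(b,n)$ with $|n|=1$ and $b$ minimizing $b\cdot n$ over $B$. Every contact lies in $\mathcal N$, because $B$ is convex. An element of $\mathcal N$ is determined by its wrench $(n,b\wedge n)$. Two elements with opposite wrenches are the ends of a **double normal**, a chord perpendicular to a support line at each end.

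Given a double normal, choose Cartesian coordinates $(s,y)$ with its top end at $(0,m)$ and its bottom end at $(0,-m)$, where $m>0$. Write $n=(n_s,n_y)$. Elements of $\mathcal N$ near the top end have $b=(s,m)$ and $n_y\le-\frac12$. Those near the bottom end have $b=(s,-m)$ and $n_y\ge\frac12$. Each end has one of three types:

- **Vertex.** The end lies on no horizontal edge. Nearby elements have $s=0$.
- **Edge.** The end is interior to a horizontal edge. Nearby elements have $n_s=0$.
- **Endpoint.** The end is an endpoint of a horizontal edge. Nearby elements have $s,n_s\le0$ if the edge extends to the left, and $s,n_s\ge0$ if it extends to the right.

Choose $a>0$ so that a horizontal edge leaving either end in a given direction continues for at least $a$. Choose open neighbourhoods $U_1,U_2\subset\mathcal N$ of the two ends on which these descriptions hold and $|s|\le a/2$. The double normals form a compact set, so finitely many products $U_1\times U_2$ cover them.

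Let $q\in Z_\delta$. By Lemma 2 and Carathéodory's theorem, there are four contacts, possibly repeated, and convex weights $\lambda_i$ with

$$
\sum_i\lambda_i\omega_i=O(\delta). \tag{A1}
$$

The weighted force, and the weighted torque about any fixed body point, are therefore $O(\delta)$.

Suppose that $|\omega_i\times\omega_j|<\eta$ for all $i,j$. We claim that, if $\eta$ and $\delta$ are small enough, the four contacts lie in $U_1\cup U_2$ for one of the chosen pairs, with weight at least $\frac13$ in each.

Otherwise, take a convergent sequence of counterexamples with $\eta,\delta\to0$. The limiting wrenches are parallel and have unit force, so they agree up to sign. By Eq. (A1), each sign carries weight $\frac12$. The limiting contacts are thus the two ends of a double normal. That double normal lies in one of the open products, a contradiction.

Fix such an $\eta$. Lemma 3 handles the configurations with some $|\omega_i\times\omega_j|\ge\eta$. It remains to cover those assigned to one pair $U_1,U_2$.

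### A.2 Cases in which one point of the wall determines the configuration

*One end is of vertex type.* Call it the top. About $(0,m)$, the top contacts have no torque, so

$$
\sum_{\text{bottom}}\lambda_i\,(s_in_{y,i}+2m\,n_{s,i})=O(\delta).
$$

At a bottom vertex the first terms vanish. At a bottom edge the second terms vanish. At a bottom endpoint all terms have one sign. In each case the horizontal force at the bottom is $O(\delta)$. By Eq. (A1), so is the horizontal force at the top.

*Both ends are endpoints, and their edges extend in opposite directions.* The torques about the origin then all have one sign, and their sizes are $|s_in_{y,i}|+m|n_{s,i}|$. Their weighted sum is $O(\delta)$. Some top contact therefore has $|s_i|+|n_{s,i}|=O(\delta)$.

In both cases we obtain a body point $b$ within $O(\delta)$ of the top end, and a convex combination $\nu$ of contact normals at $b$. It satisfies $|\nu|\ge\frac12$, and its direction is within $O(\delta)$ of straight down. Put

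$$
z=x+e^{i\theta}b,\qquad u=e^{i\theta}\nu/|\nu|,
$$

with $b$ and $\nu$ written in the original body frame. The pair $(z,u)$ determines $q$ to within $O(\delta)$. It suffices to count these pairs.

Let $(z',u')$ come from another such configuration, and put $h=z'-z$. The point $z'$ is at least $d$ from each obstacle point $z-c(q)e^{i\theta}n_i$ used in $\nu$. Expanding the squared distances and averaging gives

$$
u\cdot h\ge-(\delta^2+|h|^2)/d,
$$

and the same bound holds for $-u'\cdot h$.

Attach to $(z,u)$ the segment $\{z-tu:d/16\le t\le d/8\}$. If $|h|\ge\delta$, projecting on $h$ as in Lemma 3 shows that the two segments are at least $\delta/2$ apart. If $|h|<\delta$ and $|u-u'|\ge32\delta/d$, they are at least $\delta$ apart, because $|tu-t'u'|\ge\min(t,t')|u-u'|$.

Take a maximal family of pairs, any two of which are separated in one of these senses. Their segments have disjoint $\delta/4$-neighbourhoods in the free region, each of area at least $d\delta/32$. The family has $O(S/\delta)$ members, and every configuration under consideration is within $O(\delta)$ of one of them.

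### A.3 The case of two facing edges

In the remaining case, both ends lie on horizontal edges that extend in a common direction. Reflect the coordinates if necessary so that both extend to the left.

All the $n_{s,i}$ are now nonpositive, so horizontal balance gives $\sum\lambda_i|n_{s,i}|=O(\delta)$. Let $\bar s_1,\bar s_2$ be the mean abscissae of the top and bottom contacts, with weights $\lambda_i|n_{y,i}|$. The two total weights are at least $\frac16$, and vertical balance makes them equal to within $O(\delta)$. Torque balance then gives

$$
\bar s_1-\bar s_2=O(\delta). \tag{A2}
$$

Cover $\{c\ge d\}$ by $O(S)$ balls of a small fixed radius $\eta'$. We show that $O(1/\delta)$ balls of radius $\delta$ suffice inside each.

Within one ball, let $(X,Y)$ locate the midpoint of the double normal, using the $(s,y)$ axes of the ball's centre. Take two configurations $q,q'$ of the present kind. In the axes of $q$, the configuration $q'$ results from a rotation by $\vartheta$ about the origin and a translation $(h_s,h_y)$. This translation is $(\Delta X,\Delta Y)$ rotated by at most $\eta'$.

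*The vertical position is controlled.* Apply Eq. (9) to one top contact and one bottom contact of $q$. These bound $h_y$ from above and below. For small $\eta'$ the quadratic term can be absorbed, giving $|h_y|\le3|h_s|+C(|\vartheta|+\delta)$. Hence

$$
|\Delta Y|\le C_1(|\Delta X|+|\vartheta|+\delta), \tag{A3}
$$

where $C_1$ does not depend on $\eta'$ once $\eta'$ is small.

*A car that has advanced cannot have turned.* We claim that

$$
|\vartheta|\le C_2\delta\qquad\text{or}\qquad|\Delta X|\le(2m+1)|\vartheta|. \tag{A4}
$$

Assume $|\vartheta|\ge\delta$ and, exchanging $q$ and $q'$ if necessary, $\Delta X>(2m+1)|\vartheta|$. For small $\eta'$, Eq. (A3) gives $h_s\ge\Delta X/2\ge m|\vartheta|$. Both ends of the displaced double normal then have nonnegative abscissa. Each displaced edge therefore spans the abscissae of the corresponding contacts of $q$.

At abscissa $s$, the top and bottom edges have risen by

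$$
g_\pm(s)=h_y+(s-h_s)\tan\vartheta\pm m(\sec\vartheta-1).
$$

For a top contact, the point $b_i+(0,g_+(s_i))$ belongs to the displaced body. It is at least $d$ from the obstacle point $b_i-c(q)n_i$, so

$$
g_+(s_i)\bigl(2c(q)|n_{y,i}|-g_+(s_i)\bigr)\le c(q)^2-d^2\le\delta^2.
$$

For small $\eta'$ the bracket is at least $d/2$. Thus $g_+(s_i)\le2\delta^2/d$. Likewise $g_-(s_i)\ge-2\delta^2/d$ at every bottom contact. Averaging and subtracting gives

$$
(\bar s_1-\bar s_2)\tan\vartheta+2m(\sec\vartheta-1)\le4\delta^2/d.
$$

By Eq. (A2), $m\vartheta^2\le C\delta|\vartheta|+C\delta^2$. So $\vartheta=O(\delta)$, proving Eq. (A4).

*The count.* Cut the heading range into half-open intervals of length $C_2\delta$, and treat the even and odd intervals separately. If only one interval is occupied, $O(1/\delta)$ cells of size $O(\delta)$ cover the possible pairs $(X,\theta)$.

Otherwise, let $g\ge C_2\delta$ be the distance from an occupied interval to the nearest other occupied one. Compare its configurations with one fixed configuration in that neighbour. The second alternative of Eq. (A4) applies, so their values of $X$ lie in an interval of length $O(g)$. They need $O(g/\delta)$ cells.

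The distances $g$ sum to at most twice the heading range, so $O(1/\delta)$ cells suffice in all. By Eq. (A3), the configurations in each cell form a set of diameter $O(\delta)$. This proves Lemma 4. $\square$

---

# Appendix B. Derivations for the gated lane

Two elementary facts are used throughout. First, points with radii $r_1>r_2$ and a small angular separation $u$ are at distance

$$
r_1-r_2+\frac{r_1r_2}{2(r_1-r_2)}\,u^2+O(u^4). \tag{B1}
$$

The error is uniform while the radii are bounded and stay apart.

Second, comparing the points listed in Eq. (5) gives the outward normals of $B_\beta$ for small $\beta$:

- The nose has the normals $e^{is}$ for $|s|\le2\beta$.
- The arc point $-\ell e^{is}$ has the normal $-e^{is}$.
- The arc end $-\ell e^{\pm i\beta}$ also has the normals $-e^{\pm is}$ for $\beta\le s\le2\beta$.

### B.1 The gates are passable: Lemma 5

The start has clearance at most $D$, so $A_\infty\le D$. For the reverse inequality, Lemma 1 allows us to use a continuous path that ignores steering. Suppose first that there are finitely many gates.

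Move the nose along the circle $r=\Lambda$, except where that circle enters the disc of radius $D$ about an outer post. There, make a detour along the inner boundary of the disc. Hold $\psi=\beta$ on the detour at a positive gate and $\psi=-\beta$ at a negative gate. Between detours, turn about the nose with $|\psi|\le\beta$.

On a detour, put $y=\Lambda-r$ and $u=\varphi-\varphi_j$. Eq. (B1) gives

$$
0\le y\le k\delta^2,\qquad y=k\delta^2-\alpha_+u^2+O(\delta^4). \tag{B2}
$$

Since $k<k_1<\alpha_+$, we have $|u|<\delta$. The detours are therefore disjoint. We check the obstacles in turn.

*Outer wall.* The nose has radius at most $\Lambda$, and so do the front corners by Eq. (13). For small $\beta$, the rear corners and the arc have radii close to $r-\ell$. The whole body lies in $|z|\le\Lambda$.

*Outer posts.* By the choice of $\varphi_0$, every outer post lies in the normal cone at the nose. The nose is therefore the body point nearest to it, and the nose keeps a distance of at least $D$.

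*Inner circle, ray and other gates' inner posts.* Because $|\psi|\le\beta$, the arc has a support point at $(r-\ell)e^{i\varphi}$. The body lies in the half-plane

$$
\operatorname{Re}(ze^{-i\varphi})\ge r-\ell.
$$

This clears the ray by more than $D$. When $y=0$ it clears the entire circle $|z|=r_-$ by at least $D$. On a detour, every obstacle on that circle except the gate's own post is at angular distance at least $(M-1)\delta$. Its distance from the body is at least

$$
D-k\delta^2+r_-\bigl(1-\cos((M-1)\delta)\bigr)\ge D.
$$

*The gate's own inner post.* Take a positive gate; a negative gate is its mirror image. With $\psi=\beta$, the point $(r-\ell)e^{i\varphi}$ is an end of the arc. Its outward normals include $-e^{i(\varphi-s)}$ for $0\le s\le\beta$.

The post lies in that cone, because its angular offset $\delta-u$ is small and positive. By Eqs. (B1) and (B2), its distance from the body is

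$$
D-k\delta^2+\alpha_+u^2+\alpha_-(\delta-u)^2+O(\delta^4)
\ \ge\ D+(k_1-k)\delta^2-O(\delta^4)\ \ge\ D.
$$

With infinitely many gates, make detours only at those of size at least $\delta'$, and keep $r=\Lambda$ at the rest. The clearance is then at least $D-k\delta'^2$. Letting $\delta'\to0$ gives $A_\infty=D$. $\square$

### B.2 The gates are expensive: Lemma 6

Consider any trajectory from start to goal with clearance above $D-\varepsilon$.

*Step 1: the car stays crosswise.* Let $\delta(\varphi)$ be the size of the gate whose window contains $\varphi$, or zero if there is none. Put $\tau=\max\{|\psi|-\beta,0\}$. We claim that, throughout the trajectory,

$$
|r-\Lambda|+\tau\le C\bigl(\varepsilon+\delta(\varphi)^2\bigr). \tag{B3}
$$

Suppose that $|r-\Lambda|+\tau\le\eta$, for a small fixed $\eta<\min\{D/4,\beta\}$. The outer wall gives $r<\Lambda+\varepsilon$.

The tail arc contains one of the points $re^{i\varphi}-\ell e^{i(\varphi\pm\tau)}$. That point has radius $r-\ell+O(\tau^2)$ and angle $\varphi+O(\tau)$. The inner circle carries an obstacle within angle $M\delta(\varphi)$ of $\varphi$. Eq. (B1) therefore gives

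$$
\Lambda-r\le\varepsilon+C\bigl(\tau^2+\delta(\varphi)^2\bigr).
$$

The front corners have radius below $\Lambda+\varepsilon$, so Eq. (13) gives $\tau\le C(\varepsilon+|r-\Lambda|)$. For small $\eta$ the term in $\tau^2$ can be absorbed, and Eq. (B3) follows.

Its right side is below $\eta$ when all gates are small. A continuous trajectory starting at $r=\Lambda$, $\psi=0$ can therefore never reach $|r-\Lambda|+\tau=\eta$. The claim holds at all times.

*Step 2: each gate dictates the skew.* Take a gate in the given block. By Eq. (B1), its posts are at distance

$$
\ell+2D-(k-k_0)\delta^2+O(\delta^4)\ <\ \ell+2(D-\varepsilon).
$$

Suppose the nose lies on the segment between them. It is more than $D-\varepsilon$ from the outer post, and hence less than $\ell+D-\varepsilon$ from the inner post.

The body contains the sector of radius $\ell$ and half-angle $\beta$ behind the nose. The inner post cannot lie in one of that sector's directions, since the clearance would then be below $D-\varepsilon$. So the heading differs by more than $\beta$ from the direction of the gate, taken from the inner post to the outer.

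The line of the gate passes at distance $2k_0\delta+O(\delta^3)$ from the origin. At a positive gate its direction is therefore $\varphi-\chi$, where

$$
\chi=(2k_0/\Lambda)\,\delta+O(\delta^3).
$$

Thus $|\psi+\chi|>\beta$. Eq. (B3) gives $|\psi|\le\beta+O(\delta^2)$, which excludes $\psi+\chi<-\beta$. Hence $\psi=\beta+O(\delta)$. At a negative gate, $\psi=-\beta+O(\delta)$.

*Step 3: isolate the swings.* By Step 1 the nose stays in the annulus $|r-\Lambda|<\eta$, cut along the negative axis. Each gate segment separates the start from the goal in that region.

For two consecutive gates in the block, take the first time the nose reaches the later segment and the last preceding time it lies on the earlier one. The resulting $n-1$ time intervals have disjoint interiors.

During each interval the nose stays between the two segments. So $r-\Lambda=O(\delta^2)$ and $\varphi$ changes by $O(\delta)$, while $\psi$ passes from $\pm\beta+O(\delta)$ to $\mp\beta+O(\delta)$.

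*Step 4: price one swing.* The nose has velocity $(v+iL_f\dot\theta)e^{i\theta}$. In polar coordinates,

$$
\dot r=v\cos\psi-L_f\dot\theta\sin\psi,\qquad
r\dot\varphi=v\sin\psi+L_f\dot\theta\cos\psi. \tag{B4}
$$

Since $|\psi|\le2\beta$ and $L_f\tan2\beta<R/2$, the rate $\dot r$ has the sign of $v$ and size at least $\frac12|v|\cos2\beta$. Within the interval, each manoeuvre therefore has length $O(\delta^2)$.

Eliminate $v$ from Eq. (B4) and use $\dot\theta=\dot\varphi+\dot\psi$:

$$
\dot\varphi=\frac{L_f\dot\psi+\dot r\sin\psi}{r\cos\psi-L_f}.
$$

Put $G(\psi)=1/(\Lambda\cos\psi-L_f)>0$, and define

$$
I=\varphi-L_f\int_0^\psi G(s)\,ds-(r-\Lambda)\,G(\psi)\sin\psi. \tag{B5}
$$

The leading terms cancel on differentiation, leaving

$$
|\dot I|\le C|r-\Lambda|\bigl(|\dot\psi|+|\dot r|\bigr)\le C\delta^2|v|.
$$

One manoeuvre thus changes $I$ by $O(\delta^4)$. By Step 3, the whole swing changes it in absolute value by

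$$
L_f\int_{-\beta}^{\beta}G(s)\,ds+O(\delta),
$$

which is bounded below by a positive constant. Each of the $n-1$ intervals contains at least $\delta^{-4}/C$ reversals. $\square$
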